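\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\Cm}{C_{\min}}

\title{\bf The Minimal Fraction of Support Vectors in Cost-Sensitive Multicategory Classification with Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two classes, the fraction of support vectors of the hinge loss is known to approach twice the Bayes error, and estimating class probabilities is known to raise it. We find the corresponding limits for multicategory problems with arbitrary finite cost matrices. For a vector $p$ of class probabilities, let $s(p)$ be the least total mass of a vector $0\le q\le p$ that has the same Bayes cost as $p$. With a universal kernel and regularization that does not vanish too fast, every convex Fisher-consistent loss needs an asymptotic fraction of support vectors of at least $\E s(p(X))$. With a Gaussian kernel, a single angle-based loss, a clipped multicategory hinge, attains this bound whenever the features are bounded and have a density. The usual multicategory hinge can need over $91\%$ of the sample where the clipped one needs $2\%$. For square cost matrices that vanish exactly on the diagonal, we also determine, in the Gaussian setting, the infimum of the fraction over all convex Fisher-consistent losses that identify the class probabilities on a given closed set containing no point mass.
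\end{abstract}

\section{Introduction}

A kernel classifier stores its support vectors and evaluates the kernel at each of them for every prediction. Their number is therefore a basic criterion for choosing a loss. \citet{Yang2020} gave a family of angle-based losses that are Fisher consistent for multicategory problems with unequal costs, and showed how to recover class probabilities from the minimizer. In a kernel machine, these losses make every training example a support vector. This raises two questions. How sparse can a Fisher-consistent cost-sensitive classifier be? Which probabilities must it give up in return?

Earlier work falls into three groups. The first concerns two classes. \citet{Steinwart2003} proved linear lower bounds on the number of support vectors. Under regularity conditions, \citet{Steinwart2004} showed that the fraction for the hinge loss tends to twice the Bayes error, and \citet{BT2007} found how the limit grows with the interval on which a margin loss estimates probabilities. The second group studies the consistency of multicategory losses \citep{Lee2004,TB2007,Zhang2014,Nowak2022,Fei2026}. The third reduces the number of support vectors by giving up convexity \citep{Wu2007}. We know of no earlier result that determines the optimal fraction for convex losses with three or more classes.

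This paper shows that the optimal fraction is the mean of
\begin{equation}\label{eq:s}
s(p)=\min\Big\{\sum_y q_y:\ 0\le q\le p,\ \ \min_k\sum_y C_{y,k}q_y=\min_k\sum_y C_{y,k}p_y\Big\},
\end{equation}
where $C$ is the cost matrix and $p$ is the vector of conditional class probabilities. For equal costs, $s(p)$ is one minus the gap between the two largest probabilities. The lower bound covers all convex Fisher-consistent losses, with any number of functions and any prediction rule, under the kernel and regularization conditions of Section~\ref{sec:kernel}. The matching upper bound holds for a Gaussian kernel and bounded features with a density. It is not attained in general by the multicategory support vector machine of \citet{Lee2004}, but it is attained once we subtract a small constant from their loss and take the positive part.

For the second question we take square cost matrices that vanish exactly on the diagonal, and the same Gaussian setting. A clipped version of a loss of \citet{Yang2020} is also optimally sparse. If $C$ is invertible, it still recovers $K-2$ of the $K-1$ degrees of freedom of $p$ in a $K$-class problem. We then find the exact price, as an infimum over losses, of identifying all of $p$ on any closed set that contains no point mass.

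Section~\ref{sec:review} fixes the setting, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} constructs the losses that match them. Section~\ref{sec:compare} compares these with existing losses, and Section~\ref{sec:conclusion} concludes. Four standard facts, (F1)--(F4), are stated in the Appendix.

\section{Review of Cost-Sensitive Losses and Kernel Machines}\label{sec:review}

\subsection{Cost-Sensitive Classification}

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X$ lies in a compact set $\mathcal X\subset\R^d$ and $Y\in\{1,\dots,J\}$. Let $\Delta$ be the probability simplex in $\R^J$, with vertices $e_y$, and let $p(x)\in\Delta$ be the law of $Y$ given $X=x$.

There are $K\ge2$ decisions, and decision $k$ costs $C_{y,k}$ when the label is $y$. Subtracting a constant from a row of $C$ does not change the optimal decisions, so we assume that every row has minimum $0$. We also assume $C\ne0$ and write $\Cm$ for its smallest positive entry. This setting includes reject options and set-valued predictions. We call $C$ \emph{standard} if $J=K$ and $C_{y,k}=0$ exactly when $y=k$.

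For $q\in\R^J_+$ put
\[
|q|=\sum_yq_y,\qquad c_k(q)=\sum_yC_{y,k}q_y,\qquad c^*(q)=\min_kc_k(q).
\]
Decision $k$ is \emph{Bayes} for $q$ if $c_k(q)=c^*(q)$.

A \emph{loss} $L$ consists of convex functions $L_y:\R^m\to[0,\infty)$ and a prediction rule from $\R^m$ to $\{1,\dots,K\}$. Let $H_L(q)=\inf_f\sum_yq_yL_y(f)$. A sequence $(f_j)$ in $\R^m$ is \emph{minimizing for $q$} if $\sum_yq_yL_y(f_j)\to H_L(q)$.

\begin{definition}
The loss $L$ is \emph{Fisher consistent} if, for every $p\in\Delta$, the predictions along every minimizing sequence for $p$ are eventually Bayes for $p$. It \emph{identifies} $p\in\Delta$ if no minimizing sequence for $p$ is also minimizing for another point of $\Delta$.
\end{definition}

Sequences are used because minimizers need not exist. This form of Fisher consistency is also called calibration \citep{TB2007}.

\subsection{Angle-Based Losses}

Following \citet{Zhang2014}, take unit vectors $w_1,\dots,w_K\in\R^{K-1}$ with $\langle w_j,w_k\rangle=-1/(K-1)$ for $j\ne k$. A combination $\sum_k\alpha_kw_k$ vanishes exactly when all $\alpha_k$ are equal. The scores $u_k=\langle f,w_k\rangle$ define a linear bijection from $\R^{K-1}$ onto $\{u\in\R^K:\sum_ku_k=0\}$, and we use $f$ and $u$ interchangeably. The \emph{least-angle rule} predicts a decision with the largest score. That score is nonnegative.

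\subsection{Kernel Machines and Support Vectors}\label{sec:kernel}

Let $\kappa$ be a continuous kernel on $\mathcal X$ with $\kappa(x,x)\le1$. We always assume that it is \emph{universal}: its Hilbert space $\mathcal H$ is dense in the continuous functions on $\mathcal X$. The estimator $\hat f$ minimizes
\begin{equation}\label{eq:erm}
\frac1n\sum_{i=1}^nL_{y_i}(f(x_i))+\lambda_n\|f\|^2\qquad\text{over }f\in\mathcal H^m.
\end{equation}
It is characterized by the subgradient equation
\begin{equation}\label{eq:rep}
\hat f=-\frac1{2n\lambda_n}\sum_{i=1}^ng_i\,\kappa(x_i,\cdot),\qquad g_i\in\partial L_{y_i}(\hat f(x_i)).
\end{equation}
Example $i$ is a \emph{support vector} if $g_i\ne0$, and $N_n$ is the number of support vectors. The $g_i$ are unique when the kernel matrix is nonsingular. Otherwise our bounds hold for every choice satisfying \eqref{eq:rep}.

Comparison with $f=0$ gives $\|\hat f(x)\|\le\|\hat f\|\le B_n:=(\max_yL_y(0)/\lambda_n)^{1/2}$. Let $\Lambda_n\ge1$ be a Lipschitz constant of all the $L_y$ on the ball of radius $B_n$. We call $(\lambda_n)$ \emph{admissible} if
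\[
\lambda_n\to0\quad\text{and}\quad\Lambda_n^2/(n\lambda_n)\to0.
\]
Our upper bounds concern Lipschitz losses and use the following condition.
\begin{itemize}
\item[(G)] The kernel is $\kappa(x,x')=\exp(-\|x-x'\|^2/h^2)$ with $h>0$ fixed, $X$ has a Lebesgue density, $\lambda_n\to0$ and $n\lambda_n\to\infty$.
\end{itemize}
This kernel is universal \citep{Steinwart2001}, and such a sequence $(\lambda_n)$ is admissible for every Lipschitz loss.

\section{Sparseness of Losses with Fisher Consistency}\label{sec:lower}

\subsection{The Sparseness Function}

For standard $C$, the linear program \eqref{eq:s} has a closed form. Write $p_{-b}$ for $p$ without its $b$th entry, and $(t,z)_b$ for the vector with $b$th entry $t$ and other entries $z\in\R^{K-1}_+$. Define
\[
r_b(z)=\max_{k\ne b}\Big(\frac1{C_{b,k}}\sum_{y\ne b}(C_{y,b}-C_{y,k})z_y\Big)_+.
\]
For $t\ge0$, class $b$ is Bayes for $(t,z)_b$ exactly when $t\ge r_b(z)$. It is the only Bayes class when $t>r_b(z)$.

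If $b$ is Bayes for $p$ and $0\le q\le p$, then $c^*(q)\le c_b(q)\le c^*(p)$. Equality holds throughout exactly when $q_{-b}=p_{-b}$ and $b$ is Bayes for $q$. Hence
\begin{equation}\label{eq:closed}
s(p)=1-p_b+r_b(p_{-b})\qquad\text{for every Bayes class }b.
\end{equation}
For equal costs this is $1-p_{(1)}+p_{(2)}$, where $p_{(1)}\ge p_{(2)}$ are the two largest entries. For the ordinal costs $C_{y,k}=|y-k|$, the Bayes classes are the medians and $s(p)=2\max(\sum_{y<b}p_y,\sum_{y>b}p_y)$.

Still for standard $C$, call $\Gamma\subset\Delta$ a \emph{region} if it is closed and contains no vertex. Put $t_b^\Gamma(0)=0$ and, for $z\neq0$,
\[
t_b^\Gamma(z)=\max\Big\{r_b(z),\ \sup\Big\{t\ge0:\frac{(t,z)_b}{t+|z|}\in\Gamma\Big\}\Big\},
\]
with $\sup\emptyset=0$. Define
\[
s_\Gamma(p)=1-\sum_b\big(p_b-t_b^\Gamma(p_{-b})\big)_+.
\]
Only a unique Bayes class can contribute to the sum, and $s_\emptyset=s$. For two classes, equal costs and $\Gamma=\{\gamma\le p_1\le1-\gamma\}$, we get $s_\Gamma(p)=\min(1,p_{(2)}/\gamma)$, the function of \citet{BT2007}.

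\subsection{Counting Support Vectors by Shifting the Loss}

The first lemma is a standard application of stability \citep{BE2002}. Write $R_L(f)=\E L_Y(f(X))$ and $R_L^*=\E H_L(p(X))$, and let $\Phi_n$ be the minimum of \eqref{eq:erm}.

\begin{lemma}\label{lem:value}
If $\lambda_n\to0$, then $\E(\Phi_n-R_L^*)_+\to0$. If $(\lambda_n)$ is admissible, then $\Phi_n$ and $R_L(\hat f)$ converge to $R_L^*$ in mean.
\end{lemma}

\begin{proof}
Fix a dense sequence in $\R^m$. Choosing at each $x$ the best of its first $j$ terms gives simple functions whose risks decrease to $R_L^*$. A simple function is a limit in probability of uniformly bounded continuous functions, and these are uniform limits of elements of $\mathcal H^m$. So $\inf_{\mathcal H^m}R_L=R_L^*$. At a fixed $f$, the objective \eqref{eq:erm} tends to $R_L(f)$ in mean. This proves the first claim.

Let $\hat f'$ be the estimator after one example is replaced by an independent copy. Adding the strong convexity inequalities of the two objectives gives $2\lambda_n\|\hat f-\hat f'\|^2\le2\Lambda_n\|\hat f-\hat f'\|/n$. The losses of $\hat f$ and $\hat f'$ on the removed example thus differ by at most $\Lambda_n^2/(n\lambda_n)$. Taking expectations and averaging over the examples,
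\[
R_L^*\le\E R_L(\hat f)\le\E\Phi_n+\Lambda_n^2/(n\lambda_n).
\]
Together with the first claim and $R_L(\hat f)\ge R_L^*$, this proves the second.
\end{proof}

Now let $\ell_y:\R^m\to\R$ be convex and bounded below, and consider the \emph{clipped} loss $L_y=(\ell_y)_+$. Put
\[
G(q)=\inf_f\sum_yq_y\ell_y(f).
\]
This function is finite and upper semicontinuous on $\R^J_+$. Let $\mathcal M(p)$ be the set of its maximizers over $0\le q\le p$. Let $\underline m(p)$ and $\overline m(p)$ be the least and greatest values of $|q|$ on $\mathcal M(p)$.

The next lemma differentiates the optimal value with respect to a shift of $\ell$. It is in the spirit of the $\nu$-property of \citet{Scholkopf2000}, and it gives both our lower and our upper bounds.

\begin{lemma}\label{lem:shift}
We have $H_L(p)=\max_{0\le q\le p}G(q)$. Suppose that $(\lambda_n)$ is admissible and that numbers $a_i\in[0,1]$ satisfy
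\begin{equation}\label{eq:mult}
a_i\ell_{y_i}(\hat f(x_i))=L_{y_i}(\hat f(x_i)),\qquad g_i\in a_i\,\partial\ell_{y_i}(\hat f(x_i)).
\end{equation}
Then
\[
\E\underline m(p(X))-o_P(1)\le\frac1n\sum_ia_i\le\E\overline m(p(X))+o_P(1).
\]
\end{lemma}

\begin{proof}
For $t\in\R$, the minimax theorem (F1) gives
\[
V_t(p):=\inf_f\sum_yp_y(\ell_y(f)+t)_+=\max_{0\le q\le p}\{G(q)+t|q|\}.
\]
The case $t=0$ is the first claim. If $q\in\mathcal M(p)$ and $q^t$ attains the maximum for $t$, then
\[
t|q|\le V_t(p)-V_0(p)\le t|q^t|.
\]
As $t\to0$ we have $G(q^t)\to V_0(p)$, so every limit point of $q^t$ lies in $\mathcal M(p)$. The quotient $(V_t(p)-V_0(p))/t$ therefore lies in $[0,1]$, tends to $\overline m(p)$ as $t\downarrow0$, and tends to $\underline m(p)$ as $t\uparrow0$.

Let $\Phi_n(t)$ be the minimum of \eqref{eq:erm} for the loss $(\ell_y+t)_+$. By \eqref{eq:rep} and \eqref{eq:mult}, $\hat f$ minimizes $n^{-1}\sum_ia_i\ell_{y_i}(f(x_i))+\lambda_n\|f\|^2$, with minimum $\Phi_n(0)$. Since $(\ell_{y_i}+t)_+\ge a_i(\ell_{y_i}+t)$, Lemma~\ref{lem:value} gives, for each fixed $t$,
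\[
\frac tn\sum_ia_i\le\Phi_n(t)-\Phi_n(0)\le\E\{V_t(p(X))-V_0(p(X))\}+o_P(1).
\]
Divide by $t$, let $t\to0$ from each side, and use dominated convergence.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Let $L$ be a convex Fisher-consistent loss, with any $m$ and any prediction rule. For every distribution of $(X,Y)$, every universal kernel and every admissible $(\lambda_n)$,
\[
N_n/n\ge\E s(p(X))-o_P(1).
\]
If $C$ is standard and $L$ identifies every point of a region $\Gamma$, the same holds with $s_\Gamma$ in place of $s$.
\end{theorem}

\begin{proof}
Subtract constants so that $\inf L_y=0$ for every $y$. This changes neither $\hat f$ nor the $g_i$, and it preserves admissibility. If $g_i=0$, then $\hat f(x_i)$ minimizes $L_{y_i}$ and has loss zero. So \eqref{eq:mult} holds with $\ell=L$ and $a_i=\I(g_i\ne0)$. By Lemma~\ref{lem:shift}, it suffices to bound $|q|$ from below for $q\in\mathcal M(p)$. Here $G=H_L$, so such a $q$ satisfies $q\le p$ and $H_L(q)=H_L(p)$.

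Take a minimizing sequence $(f_j)$ for $p$, and pass to a subsequence with a constant prediction $b$. In
\[
\sum_yp_yL_y(f_j)=\sum_yq_yL_y(f_j)+\sum_y(p_y-q_y)L_y(f_j),
\]
the left side tends to $H_L(q)$, the first sum on the right is at least $H_L(q)$, and the second has nonnegative terms. Thus $(f_j)$ is minimizing for $q$, and also for every $e_y$ with $q_y<p_y$. By Fisher consistency, $b$ is Bayes for $p$, for $q$ (trivially so if $q=0$), and for those $e_y$. The last statement says that $C_{y,b}=0$ whenever $q_y<p_y$. Therefore
\[
c^*(q)=c_b(q)=c_b(p)=c^*(p),
\]
and $|q|\ge s(p)$.

For the second claim we may assume $q\ne p$. Since $C$ is standard, $q_{-b}=p_{-b}=:z$ and $r_b(z)\le q_b<p_b$. If $z=0$, then $s_\Gamma(p)=0$ and there is nothing to prove. Otherwise $(f_j)$, being minimizing for $q$ and for $e_b$, is minimizing for every $(t,z)_b$ with $t\ge q_b$. These vectors normalize to distinct points of $\Delta$, so none of those points lies in $\Gamma$. Hence $t_b^\Gamma(z)\le q_b$ and $|q|=1-(p_b-q_b)\ge s_\Gamma(p)$.
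\end{proof}

\section{Cost-Sensitive Losses with Optimal Sparseness}\label{sec:upper}

\subsection{Examples on the Clipping Boundary}

To turn Lemma~\ref{lem:shift} into an upper bound on $N_n$, we must show that few examples have $\ell_{y_i}(\hat f(x_i))=0$. As in \citet{Steinwart2004}, the reason is that the kernel is analytic. Write $P_n$ and $P$ for the empirical and population averages over $(x,y)$, with $\hat f$ held fixed.

\begin{lemma}\label{lem:kink}
Assume (G), let $L$ be Lipschitz, and let $Q$ be a polynomial on $\R^m$ with $Q(0)\ne0$. Then $P_n\I(Q\circ\hat f=0)\to0$ in probability. Also, $(P_n-P)[\psi\,\I(Q\circ\hat f>0)]\to0$ in probability for every bounded measurable $\psi(x,y)$.
\end{lemma}

\begin{proof}
The expansion \eqref{eq:rep} extends $\hat f$, and hence $F=Q\circ\hat f$, to an entire function on $\mathbb C^d$. The norms of its coefficients sum to $O(1/\lambda_n)$, which is at most $n$ for large $n$. The analytic estimates below hold uniformly over samples.

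Put $D=\lceil n^{1/(2d)}\rceil$ and $\delta=D^{-D/4}$. For real $x$ with $\|x\|\le\log n$ and complex $\zeta$ with $|\zeta|\le D^{1/3}$,
\[
|\kappa(x_i,\zeta x)|\le\exp(D^{2/3}\log^2n/h^2),\qquad\text{so}\qquad|F(\zeta x)|\le e^{o(D)}.
\]
Let $T$ be the Taylor polynomial of $F$ at $0$ of degree $D$. Cauchy's estimates for $\zeta\mapsto F(\zeta x)$ give, for large $n$,
\[
|F(x)-T(x)|\le e^{o(D)}\sum_{j>D}D^{-j/3}\le\delta\qquad(\|x\|\le\log n).
\]
Let $A=\{x\in\mathcal X:|T(x)|\le\delta\}$. Within $\mathcal X$, the set $A$ contains the zeros of $F$ and all points where $\I(F>0)\ne\I(T>0)$.

On the sphere $\|x\|=\log n$ we have $\|\hat f(x)\|\le n\exp\{-(\log n-O(1))^2/h^2\}\to0$. So $|T|\ge|Q(0)|/2$ there for large $n$. A line meeting $\mathcal X$ cuts a chord of length at most $2\log n$ from this ball. By the Remez inequality (F2) on the chord, the line meets $A$ in a set of length at most
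\[
8\log n\,(2\delta/|Q(0)|)^{1/D}=O(D^{-1/4}\log n).
\]
By Fubini's theorem the Lebesgue measure of $A$ tends to $0$ uniformly. So does $P(A)$, because $X$ has a density.

The polynomials of degree at most $D$ form a space of dimension $O(\sqrt n)$. By (F3), both $(P_n-P)\I_A$ and $(P_n-P)[\psi\,\I(T>0)]$ tend to $0$ in probability. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:upper}
Assume (G). Let the $\ell_y$ be convex, Lipschitz and bounded below. Suppose that their zero sets lie in the zero set of a polynomial $Q$ with $Q(0)\ne0$. Then the loss $L_y=(\ell_y)_+$ has $N_n/n\le\E\overline m(p(X))+o_P(1)$.
\end{lemma}

\begin{proof}
By the rule for the subdifferential of a maximum, there are $a_i\in[0,1]$ satisfying \eqref{eq:mult}. A support vector has either $\ell_{y_i}(\hat f(x_i))>0$, in which case $a_i=1$, or $\ell_{y_i}(\hat f(x_i))=0$. So $N_n\le\sum_ia_i+o_P(n)$ by Lemma~\ref{lem:kink}. Now apply Lemma~\ref{lem:shift}.
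\end{proof}

\subsection{The Clipped Hinge Loss}

\begin{theorem}\label{thm:hinge}
For any cost matrix $C$ and any $0<\theta<\Cm$, the loss
\begin{equation}\label{eq:hinge}
L_y(f)=\Big(\sum_{k=1}^KC_{y,k}\big(1+\langle f,w_k\rangle\big)_+-\theta\Big)_+
\end{equation}
is Fisher consistent under the least-angle rule. If $j$ is the prediction of $f$ and $\sigma=1-\theta/\Cm$, then
\begin{equation}\label{eq:regret}
\sigma\{c_j(p)-c^*(p)\}\le\sum_yp_yL_y(f)-H_L(p)\qquad(p\in\Delta).
\end{equation}
Under (G), $N_n/n\to\E s(p(X))$ in probability.
\end{theorem}

\begin{proof}
Put $\ell_y(u)=\sum_kC_{y,k}(1+u_k)_+-\theta$. We transfer score between two decisions, as in \citet{Zhang2014} and \citet{Yang2020}. We may assume that $j$ is not Bayes for $p$. Let $b$ be Bayes, and put $u'=u+\sigma(e_b-e_j)$, with unit vectors in $\R^K$. Since $u_j\ge0$,
\[
\ell_y(u')\le\ell_y(u)+\sigma(C_{y,b}-C_{y,j}).
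\]
The same inequality holds for $L_y$. Indeed, if $C_{y,j}=0$, the last term is nonnegative. If $C_{y,j}>0$, then $\ell_y(u')\ge\Cm(1-\sigma)-\theta=0$, so $L_y(u')=\ell_y(u')$. Averaging over $y$ gives \eqref{eq:regret}, which implies Fisher consistency.

We have $\sum_k(1+u_k)_+\ge K$, and all but one of the scores can be set to $-1$. Hence
\[
G(q)=Kc^*(q)-\theta|q|.
\]
Suppose $0\le q\le p$ and $\delta=c^*(p)-c^*(q)>0$. For each $k$ we have $c_k(q)\ge c^*(p)-\delta$ and $c_k(p)\ge c^*(p)$. Raising only entries with $C_{y,k}>0$, we find $q^k$ between $q$ and $p$ with $c_k(q^k)\ge c^*(p)$ and $|q^k|\le|q|+\delta/\Cm$. The entrywise maximum $q'$ of $q^1,\dots,q^K$ satisfies $q'\le p$, $c^*(q')=c^*(p)$ and $|q'|\le|q|+K\delta/\Cm$. Thus $G(q')-G(q)\ge K\delta\sigma>0$.

Every $q\in\mathcal M(p)$ therefore has $c^*(q)=c^*(p)$, and has the least mass among such vectors. So $\overline m=s$.

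A zero of $\ell_y$ is a zero of $\sum_{k\in A}C_{y,k}(1+u_k)-\theta$ for some $A\subset\{1,\dots,K\}$. None of these affine functions vanishes at $u=0$, because $0<\theta<\Cm$. Lemma~\ref{lem:upper} applies with their product as $Q$, and Theorem~\ref{thm:lower} gives the matching lower bound.
\end{proof}

The loss \eqref{eq:hinge} does not depend on the distribution. It is piecewise linear, so \eqref{eq:erm} is a convex quadratic program.

\subsection{The Clipped Large-Margin Unified Loss}

For $\gamma>0$ let
\[
\varphi(t)=1+t\quad(t\ge-1),\qquad\varphi(t)=\frac{1+t}{1-\gamma(1+t)}\quad(t<-1).
\]
This function is convex and differentiable, with $0<\varphi'\le1$ and $\varphi>-1/\gamma$. Up to affine changes of argument and value, it is the large-margin unified loss of \citet{Liu2011} with $a=1$ and $c=\gamma$. \citet{Yang2020} observed that two classes have equal expected costs if their optimal scores both lie on the linear part of this loss. After clipping, this property yields optimal sparseness.

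\begin{theorem}\label{thm:lum}
Let $C$ be standard, $S=\max_y\sum_kC_{y,k}$ and $\gamma\ge2+2S/\Cm$. The loss
\[
L_y(f)=\Big(\sum_kC_{y,k}\,\varphi(\langle f,w_k\rangle)\Big)_+
\]
is Fisher consistent under the least-angle rule. Under (G), $N_n/n\to\E s(p(X))$ in probability.

If $p$ is not a vertex, $\sum_yp_yL_y$ has a minimizer. Let $u$ be the scores and $b$ the prediction of any minimizer. If $C$ is invertible, then $p_{-b}$ is a positive multiple of $v_{-b}$, where
\[
v=(C^\top)^{-1}\big(1/\varphi'(u_1),\dots,1/\varphi'(u_K)\big)^\top.
\]
\end{theorem}

\begin{proof}
Put $\ell_y(u)=\sum_kC_{y,k}\varphi(u_k)$. Then
\begin{equation}\label{eq:positive}
\ell_y(u)\ge\Cm/2-S/\gamma>0\qquad\text{if }u_j\ge-1/2\text{ for some }j\ne y.
\end{equation}
So the proof of \eqref{eq:regret} applies with $\sigma=1/2$, and $L$ is Fisher consistent.

If $p=e_y$, then $\mathcal M(p)=\{0\}$ because $\inf\ell_y<0$, and $s(p)=0$. Otherwise every $c_k(p)$ is positive. Then $\sum_yp_yL_y(u)\ge\sum_kc_k(p)\varphi(u_k)$ is coercive on $\{\sum_ku_k=0\}$, so a minimizer $u$ exists. For $q\in\mathcal M(p)$,
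\[
H_L(p)=\sum_yp_y\ell_y(u)_+\ge\sum_yq_y\ell_y(u)\ge G(q)=H_L(p),
\]
so both inequalities are equalities. The first gives $q_y=p_y$ if $\ell_y(u)>0$, and $q_y=0$ if $\ell_y(u)<0$. By \eqref{eq:positive}, $q_{-b}=p_{-b}$. The second says that $u$ minimizes $\sum_kc_k(q)\varphi(u_k)$ subject to $\sum_ku_k=0$. Since $\varphi'(u_b)=1$,
\begin{equation}\label{eq:lagrange}
c_k(q)\varphi'(u_k)=c_b(q)=c_b(p)>0\qquad\text{for all }k.
\end{equation}
For invertible $C$ this gives $q=c_b(p)v$, which proves the last claim.

By \eqref{eq:lagrange}, $b$ is Bayes for $q$, so $q_b\ge r_b(p_{-b})$. If $\ell_b(u)<0$, then $q_b=0$. If $\ell_b(u)\ge0$, some $k\ne b$ has $u_k\ge-1$, and \eqref{eq:lagrange} makes $k$ a second Bayes class for $q$. In both cases $q_b=r_b(p_{-b})$. So $|q|=s(p)$ by \eqref{eq:closed}.

At a zero of $\ell_y$, the set $A=\{k\ne y:u_k<-1\}$ omits some $k\ne y$, and the polynomial
\[
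\prod_{k\in A}\{1-\gamma(1+u_k)\}\Big[\sum_{k\notin A}C_{y,k}(1+u_k)+\sum_{k\in A}\frac{C_{y,k}(1+u_k)}{1-\gamma(1+u_k)}\Big]
\]
vanishes. At $u=0$ the product is nonzero and the bracket is at least $\Cm-S/(\gamma-1)>0$. Apply Lemma~\ref{lem:upper} to the product of these polynomials over all such $y$ and $A$, and then Theorem~\ref{thm:lower}.
\end{proof}

The formula for $v$ is that of \citet[Theorem 2]{Yang2020}. Clipping changes only what it says about the predicted class.

\subsection{Identifying Probabilities on a Given Region}

We now show that the second bound of Theorem~\ref{thm:lower} is also sharp, whatever the shape of the region.

\begin{theorem}\label{thm:region}
Let $C$ be standard and let $\Gamma$ be a region. There are convex Lipschitz losses $L^{(1)},L^{(2)},\dots$ on $\R^{K-1}$, depending only on $C$ and $\Gamma$, that are Fisher consistent under plug-in prediction rules and identify every point of $\Gamma$. Under (G), the loss $L^{(j)}$ has
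\[
N_n/n\le\E s_\Gamma(p(X))+\varepsilon_j+o_P(1),
\]
where the numbers $\varepsilon_j$ may depend on the distribution and tend to $0$ as $j\to\infty$.
\end{theorem}

\begin{proof}
On the simplex $Z=\{z\in\R^{K-1}_+:|z|=1\}$, each $t_b^\Gamma$ is bounded and upper semicontinuous, because $\Gamma$ is closed and omits $e_b$. It is thus a decreasing limit of continuous functions, and hence a pointwise limit of polynomials $\tau_b>t_b^\Gamma$. Fix such polynomials $\tau_1,\dots,\tau_K$ and extend them to $\R^{K-1}_+$ by positive homogeneity of degree one. Since $\tau_b>r_b$ on $Z$,
\begin{equation}\label{eq:unique}
\text{if }q\ne0\text{ and }q_b\ge\tau_b(q_{-b}),\text{ then }b\text{ is the only Bayes class for }q.
\end{equation}
We construct a Fisher-consistent loss that identifies the points of $\Gamma$, meets the conditions of Lemma~\ref{lem:upper}, and has
\begin{equation}\label{eq:mass}
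\overline m(p)=1-\sum_b\big(p_b-\tau_b(p_{-b})\big)_+.
\end{equation}
The theorem then follows by dominated convergence as $\tau_b\to t_b^\Gamma$.

\emph{Step 1: a concave function.} The Euclidean norm is strongly convex on $Z$. So for large $B$ the functions $B\|z\|\pm\tau_b(z)$ are convex on $Z$, and by homogeneity on $\R^{K-1}_+$. For $q=(t,z)_b$ put
\begin{align*}
\Psi_b(q)&=(B+1)\|z\|+\sqrt{(t-\tau_b(z))^2+|z|^2}\\
&=\|z\|+\max_{\alpha^2+\beta^2\le1}\big\{B\|z\|-\alpha\tau_b(z)+\alpha t+\beta|z|\big\}.
\end{align*}
The second form shows that $\Psi_b$ is convex. It is strictly convex on $\Delta$. Indeed, on a segment whose endpoints have linearly independent $z$-parts, $\|z\|$ is strictly convex. On any other segment, $z=\rho z_0$ and $t=1-\rho$ for a fixed $z_0\in Z$. There the square root is the Euclidean norm along a line that misses the origin, and the other term of the first form is linear.

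For small $\varepsilon>0$ define
\[
G(q)=\min_b\{c_b(q)-\varepsilon\Psi_b(q)\}.
\]
This function is continuous, homogeneous and concave, and it is strictly concave on $\Delta$. We choose $\varepsilon$ so small that $G(e_y+e_k)>0$ for all $y\ne k$, and that term $b$ attains the minimum at $(\tau_b(z),z)_b$ for all $b$ and $z\in Z$. The latter is possible by \eqref{eq:unique} and compactness. As a function of $t$, term $b$ has the unique maximizer $\tau_b(z)$. Therefore, for all $z\in\R^{K-1}_+$,
\begin{equation}\label{eq:peak}
t\mapsto G((t,z)_b)\text{ is concave on }[0,\infty)\text{ with unique maximizer }\tau_b(z).
\end{equation}

\emph{Step 2: the loss.} We use the conjugate construction of \citet{Duchi2018} and \citet{Blondel2020}:
\[
\ell_y(f)=\max_{\pi\in\Delta}\Big\{G(\pi)+\sum_k\pi_ku_k\Big\}-u_y,\qquad L_y=(\ell_y)_+.
\]
Let $\pi(f)$ be the unique maximizer, and predict a Bayes class for $\pi(f)$. Each $\ell_y$ is convex, Lipschitz and bounded below by $G(e_y)$. By biconjugation, $\inf_f\sum_yq_y\ell_y(f)=G(q)$, so $G$ is the function of Lemma~\ref{lem:shift}. For $q=\pi(f)$ this infimum is attained at $f$. It follows that
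\begin{equation}\label{eq:super}
G(\pi(f)+te_y)\le G(\pi(f))+t\,\ell_y(f)\qquad(t\ge0).
\end{equation}

\emph{Step 3: the maximizers.} If $p$ is a vertex, then $\mathcal M(p)=\{0\}$ by \eqref{eq:peak}, and \eqref{eq:mass} holds. Otherwise let $q\in\mathcal M(p)$. Then $q\ne0$, because $G(e_y+e_k)>0$ for $y\neq k$. By \eqref{eq:peak}, $q_y=\min\{p_y,\tau_y(q_{-y})\}$ for every $y$. By \eqref{eq:unique}, at most one index has $q_y<p_y$. So one of two cases holds:
\begin{enumerate}
\item[(a)] $q=p$, and $p_y\le\tau_y(p_{-y})$ for all $y$;
\item[(b)] $q=(\tau_b(p_{-b}),p_{-b})_b$ for some $b$ with $p_b>\tau_b(p_{-b})$.
\end{enumerate}
In both cases, by \eqref{eq:unique}, $q$ has the same Bayes classes as $p$ and \eqref{eq:mass} holds.

\emph{Step 4: consistency and identification.} Let $(f_i)$ be minimizing for $p$, and let $\pi$ be a limit point of $\pi_i=\pi(f_i)$. If $p=e_y$, then $\limsup_i\ell_y(f_i)\le0$. By \eqref{eq:super}, $G(\pi+te_y)\le G(\pi)$ for all $t\ge0$. So $\pi_y\ge\tau_y(\pi_{-y})$ by \eqref{eq:peak}, and $y$ is the only Bayes class for $\pi$.

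If $p$ is not a vertex, take $q\in\mathcal M(p)$ and put $\bar q=q/|q|$. Since $\sum_yp_yL_y\ge\sum_yq_y\ell_y\ge G(q)=H_L(p)$, the left side of
\[
\sum_y\bar q_y\ell_y(f_i)-G(\bar q)\ge2G\Big(\frac{\pi_i+\bar q}2\Big)-G(\pi_i)-G(\bar q)
\]
tends to $0$. The displayed inequality comes from comparing the maximizer $\pi_i$ with the midpoint $(\pi_i+\bar q)/2$. Strict concavity now gives $\pi=\bar q$.

Thus every limit point of $(\pi_i)$ has the same Bayes classes as $p$, which proves Fisher consistency. Moreover, every limit point either equals $p$ or lies in
\[
U=\{\pi\in\Delta:\pi_b\ge\tau_b(\pi_{-b})\text{ for some }b\},
\]
and it equals $p$ if $p\notin U$. So $L$ identifies every point outside $U$. This includes every point of $\Gamma$, because $\tau_b>t_b^\Gamma$ on $Z$.

\emph{Step 5: the zero sets.} Each $\ell_y$ is semialgebraic by (F4). It is convex with infimum $G(e_y)<0$, so its zero set has empty interior. By (F4), all these zero sets lie in the zero set of one nonzero polynomial $Q$. Choose $f_0$ with $Q(f_0)\ne0$, and replace $f$ by $f+f_0$ in the loss and the prediction rule. The properties proved above are unchanged, and Lemma~\ref{lem:upper} applies.
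\end{proof}

\begin{remark}\label{rem:jitter}
A vanishing perturbation extends the upper bounds of Theorems~\ref{thm:hinge}--\ref{thm:region} to every distribution and every universal kernel, still with $\lambda_n\to0$ and $n\lambda_n\to\infty$. Give example $i$ the loss $(\ell_{y_i}+\xi_i)_+$, where the $\xi_i$ are uniform on $[0,\delta_n]$, independent of each other and of the data, and $\delta_n=(n\lambda_n)^{-1/2}$. Each $\Phi_n(t)$ changes by at most $\delta_n$, so the proof of Lemma~\ref{lem:shift} still applies. Let $\Lambda$ be a Lipschitz constant of the $\ell_y$. By strong convexity, deleting term $i$ from the objective moves $\ell_{y_i}(\hat f(x_i))$ by at most $\Lambda^2/(2n\lambda_n)$, to a value independent of $\xi_i$. So $\ell_{y_i}(\hat f(x_i))+\xi_i=0$ has probability at most $\Lambda^2\delta_n$. This replaces Lemma~\ref{lem:kink}.
\end{remark}

\section{Comparison with Existing Losses}\label{sec:compare}

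In this section $C$ is standard. The losses of \citet[Theorem 1]{Yang2020} have the form $\sum_kC_{y,k}\phi(u_k)$ with $\phi'>0$. Their gradient $\sum_kC_{y,k}\phi'(u_k)w_k$ has one zero coefficient and $K-1$ positive ones. It never vanishes, so $N_n=n$.

The hinge loss of \citet{Lee2004} is, up to scaling, \eqref{eq:hinge} with $\theta=0$. The next result shows that the restriction $\theta>0$ in Theorem~\ref{thm:hinge} cannot be dropped.

\begin{proposition}\label{prop:llw}
Assume (G), and suppose that the Bayes class $b=b(X)$ is almost surely unique. For the loss $\sum_kC_{y,k}(1+u_k)_+$, with $p=p(X)$,
\[
\frac{N_n}n\ge\E\Big[1-p_b+p_b\max_{k\ne b}\frac{c_b(p)}{c_k(p)}\Big]-o_P(1).
\]
\end{proposition}

\begin{proof}
Put $I_k(x)=\I(\langle\hat f(x),w_k\rangle>-1)$. By Lemma~\ref{lem:kink}, $g_i=\sum_kC_{y_i,k}I_k(x_i)w_k$ for all but $o_P(n)$ indices.

For $\psi\in\mathcal H$, equation \eqref{eq:rep} and the bound $\|\hat f\|\le B_n$ give $n^{-1}\sum_ig_i\psi(x_i)=O(\lambda_n^{1/2})$. The $g_i$ are bounded and $\mathcal H$ is dense in $L^1$ of the law of $X$. So this average is $o_P(1)$ for every bounded measurable $\psi(x)$. Taking the inner product with $w_k-w_j$ and using Lemma~\ref{lem:kink}, we get
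\[
P\big[\{c_k(p)I_k-c_j(p)I_j\}\psi\big]=o_P(1).
\]
Let $k^*(x)$ minimize $c_k(p(x))$ over $k\ne b(x)$. Take $\psi=\I(b=j,k^*=k)\,p_j/c_k(p)$, which is at most $1/\Cm$, and sum over $j\ne k$. This gives
\[
P[p_bI_{k^*}]=P\big[p_bI_b\,c_b(p)/c_{k^*}(p)\big]+o_P(1).
\]
The proof of \eqref{eq:regret} also covers $\theta=0$. With Lemma~\ref{lem:value}, it shows that $\hat f$ predicts $b$ outside a set of measure $o_P(1)$. Hence $P[I_b]\to1$ in probability.

An example is a support vector whenever $I_k(x_i)=1$ for some $k\ne y_i$. So
\[
N_n/n\ge P_n[\I(y\ne b)I_b+\I(y=b)I_{k^*}],
\]
and Lemma~\ref{lem:kink} lets us replace $P_n$ by $P$.
\end{proof}

\paragraph{Equal costs.} The integrand in Proposition~\ref{prop:llw} exceeds $s(p)$ by
\[
\frac{(p_{(1)}-p_{(2)})(1-p_{(1)}-p_{(2)})}{1-p_{(2)}}.
\]
This is positive wherever the Bayes class is unique and at least three classes have positive probability.

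\paragraph{Unequal costs.} Let $K=3$ and $C_{1,2}=C_{2,1}=1$, and let the other off-diagonal costs be $1000$. Take $p(x)=(0.99,0,0.01)$ for all $x$. The expected costs are $10$, $10.99$ and $990$, and $r_1(p_{-1})=0.01$. Under (G), the fraction of support vectors of the clipped hinge tends to $0.02$. That of the usual hinge is asymptotically at least $0.01+0.99\cdot10/10.99>0.91$.

\section{Conclusion}\label{sec:conclusion}

Under (G) and with admissible regularization, the least asymptotic fraction of support vectors among convex Fisher-consistent losses is $\E s(p(X))$, and a clipped angle-based hinge attains it for every cost matrix. For standard costs, identifying the probabilities on a region $\Gamma$ changes the infimum to $\E s_\Gamma(p(X))$.

These results concern exact solutions of convex problems. They do not restrict nonconvex losses or approximations of the fitted function, and they give no rate of convergence. It remains open whether the infimum in Theorem~\ref{thm:region} is always attained, and which other kernels allow the perturbation of Remark~\ref{rem:jitter} to be omitted.

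\section{Appendix}

The following standard results were used.
\begin{itemize}
\item[(F1)] Let $A\subset\R^J$ be compact and convex. If $F(q,f)$ is continuous, linear in $q\in A$ and convex in $f\in\R^m$, then $\inf_f\max_qF=\max_q\inf_fF$ \citep{Sion1958}.
\item[(F2)] If $T$ is a real polynomial of degree at most $D$ in one variable, $I$ is a bounded interval, and $E\subset I$ has positive length, then $\sup_I|T|\le\{4\,\mathrm{length}(I)/\mathrm{length}(E)\}^D\sup_E|T|$ \citep{Borwein1995}.
\item[(F3)] As $T$ ranges over a $V$-dimensional space of polynomials containing the constants, the sets $\{T>0\}$ and $\{|T|\le\delta\}$ form a class of VC dimension $O(V)$. For bounded $\psi$, the supremum of $|(P_n-P)[\psi\,\I_A]|$ over this class is $O_P(\sqrt{V\log n/n})$, with constants independent of $V$. This is the symmetrization bound of VC theory \citep[Chapters 12 and 13]{DGL1996}.
\item[(F4)] The maximum of a continuous semialgebraic function over some of its variables, ranging over a compact semialgebraic set, is semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial \citep{BCR1998}.
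\end{itemize}

\begin{thebibliography}{99}

\bibitem[Bartlett and Tewari(2007)]{BT2007}
Bartlett, P.~L. and Tewari, A. (2007), ``Sparseness vs Estimating Conditional Probabilities: Some Asymptotic Results,'' \textit{Journal of Machine Learning Research}, 8, 775--790.

\bibitem[Blondel et~al.(2020)]{Blondel2020}
Blondel, M., Martins, A.~F.~T., and Niculae, V. (2020), ``Learning with Fenchel-Young Losses,'' \textit{Journal of Machine Learning Research}, 21(35), 1--69.

\bibitem[Bochnak et~al.(1998)]{BCR1998}
Bochnak, J., Coste, M., and Roy, M.-F. (1998), \textit{Real Algebraic Geometry}, Berlin: Springer.

\bibitem[Borwein and Erd\'elyi(1995)]{Borwein1995}
Borwein, P. and Erd\'elyi, T. (1995), \textit{Polynomials and Polynomial Inequalities}, New York: Springer.

\bibitem[Bousquet and Elisseeff(2002)]{BE2002}
Bousquet, O. and Elisseeff, A. (2002), ``Stability and Generalization,'' \textit{Journal of Machine Learning Research}, 2, 499--526.

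\bibitem[Devroye et~al.(1996)]{DGL1996}
Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996), \textit{A Probabilistic Theory of Pattern Recognition}, New York: Springer.

\bibitem[Duchi et~al.(2018)]{Duchi2018}
Duchi, J., Khosravi, K., and Ruan, F. (2018), ``Multiclass Classification, Information, Divergence and Surrogate Risk,'' \textit{The Annals of Statistics}, 46, 3246--3275.

\bibitem[Fei and Luo(2026)]{Fei2026}
Fei, J. and Luo, J. (2026), ``Common Geodesics Do Not Guarantee Fisher Consistency of the Structured SVM: Minimal Counterexamples and a Tree-Metric Classification,'' arXiv:2608.27203.

\bibitem[Lee et~al.(2004)]{Lee2004}
Lee, Y., Lin, Y., and Wahba, G. (2004), ``Multicategory Support Vector Machines: Theory and Application to the Classification of Microarray Data and Satellite Radiance Data,'' \textit{Journal of the American Statistical Association}, 99, 67--81.

\bibitem[Liu et~al.(2011)]{Liu2011}
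Liu, Y., Zhang, H.~H., and Wu, Y. (2011), ``Hard or Soft Classification? Large-Margin Unified Machines,'' \textit{Journal of the American Statistical Association}, 106, 166--177.

\bibitem[Nowak-Vila et~al.(2022)]{Nowak2022}
Nowak-Vila, A., Rudi, A., and Bach, F. (2022), ``On the Consistency of Max-Margin Losses,'' in \textit{Proceedings of AISTATS}, arXiv:2105.15069.

\bibitem[Sch\"olkopf et~al.(2000)]{Scholkopf2000}
Sch\"olkopf, B., Smola, A.~J., Williamson, R.~C., and Bartlett, P.~L. (2000), ``New Support Vector Algorithms,'' \textit{Neural Computation}, 12, 1207--1245.

\bibitem[Sion(1958)]{Sion1958}
Sion, M. (1958), ``On General Minimax Theorems,'' \textit{Pacific Journal of Mathematics}, 8, 171--176.

\bibitem[Steinwart(2001)]{Steinwart2001}
Steinwart, I. (2001), ``On the Influence of the Kernel on the Consistency of Support Vector Machines,'' \textit{Journal of Machine Learning Research}, 2, 67--93.

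\bibitem[Steinwart(2003)]{Steinwart2003}
Steinwart, I. (2003), ``Sparseness of Support Vector Machines,'' \textit{Journal of Machine Learning Research}, 4, 1071--1105.

\bibitem[Steinwart(2004)]{Steinwart2004}
Steinwart, I. (2004), ``Sparseness of Support Vector Machines---Some Asymptotically Sharp Bounds,'' in \textit{Advances in Neural Information Processing Systems 16}.

\bibitem[Tewari and Bartlett(2007)]{TB2007}
Tewari, A. and Bartlett, P.~L. (2007), ``On the Consistency of Multiclass Classification Methods,'' \textit{Journal of Machine Learning Research}, 8, 1007--1025.

\bibitem[Wu and Liu(2007)]{Wu2007}
Wu, Y. and Liu, Y. (2007), ``Robust Truncated Hinge Loss Support Vector Machines,'' \textit{Journal of the American Statistical Association}, 102, 974--983.

\bibitem[Yang et~al.(2020)]{Yang2020}
Yang, Y., Guo, Y., and Chang, X. (2020), ``Angle-Based Cost-Sensitive Multicategory Classification,'' arXiv:2003.03691.

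\bibitem[Zhang and Liu(2014)]{Zhang2014}
Zhang, C. and Liu, Y. (2014), ``Multicategory Angle-Based Large-Margin Classification,'' \textit{Biometrika}, 101, 625--640.

\end{thebibliography}
\end{document}
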